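# Identification of Average Treatment Effects from the Shares of Defiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we show that defiers can identify the average treatment effect of the entire population. We consider an arbitrary instrument, such as the identity of a randomly assigned judge, and take as given the share of defiers between each two of its values. These shares determine an explicit index that bounds the width of the identified set. If decisions and outcomes contain some noise, the width is also at least a constant multiple of the index, and the constant does not depend on the number of judges. The average treatment effect is then point identified if and only if the index is zero. With a continuum of judges, this holds in threshold models with normal or logistic errors, however narrow the range of leniency, and it can hold without any first stage. For discrete outcomes and a continuum of judges, one semidefinite inequality is locally the only restriction that the shares impose. When the shares are estimated from second opinions, we give confidence intervals with finite-sample coverage and determine the order of their shortest possible length.

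## 1. INTRODUCTION

Under the monotonicity assumption of Imbens and Angrist (1994), an instrument identifies the treatment effect of compliers. Defiers are usually regarded only as a threat to this result. For a binary instrument, Noack (2021) measures the threat by fixing the share of defiers and the heterogeneity between their outcomes and those of compliers. In an extension, she observes that the bounds for the entire population become narrower as the share of defiers grows, because fewer always and never takers remain. With two instrument values, these bounds shrink to a point only if every unit reacts to the instrument.

Consider instead a court that assigns cases at random to many judges. Monotonicity requires all judges to rank the cases identically, and there is direct evidence that they do not (Sigstad, 2026). The parameter of interest is often a population average, such as the misconduct rate if every defendant were released (Arnold, Dobbie, and Hull, 2022). Each pair of judges now has its own share of defiers. These shares can also be measured, by asking two judges to decide the same case separately.

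In this paper, we ask what the pairwise shares reveal about population treatment effects. The shares determine the variance, across cases, of every weighted vote of the judges. If some vote has mean one and a small variance, then its weights turn the treated cases into a nearly representative sample. The researcher can verify this from the shares without a model of how judges decide.

Our main result shows that, up to a constant factor, this argument extracts all the available information. The width of the identified set is at most an explicit index of the shares and, under a noise condition, at least a constant multiple of it. The lower bound is the delicate direction. With $K$ judges there are $2^K$ response types, and deciding whether given pairwise shares are compatible with any distribution of types is NP-complete (Pitowsky, 1991). We construct observationally equivalent populations that preserve all pairwise shares, with constants that do not depend on $K$. A second construction gives an exact local characterization for discrete outcomes.

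The index is zero in standard models of noisy decisions with a continuum of judges. In these models, the usual order of identification is reversed. Given the shares, the average treatment effect is point identified, while the effect on the compliers of any pair of judges is not. No judge needs to treat almost everyone or almost no one, and no functional form is imposed on the competing explanations of the data. The same index determines how accurately the effect can be learned from a finite number of second opinions.

After a review of the literature, Section 2 presents the model and an example, and Section 3 defines the index. Section 4 contains the identification results, Section 5 a sensitivity analysis, and Section 6 the inference results. Section 7 concludes. Proofs are in the appendix.

**Literature.** First, this paper builds on work that uses the share of defiers, or a related quantity, as a sensitivity parameter. Richardson and Robins (2010), Noack (2021), and Tian, Liu, Liu, and Wu (2026) consider a binary instrument, and Klein (2010) studies random departures from monotonicity. Fischman (2014), Norris (2017), and Sigstad (2026) bound or estimate disagreement between judges. Kolesár, Montiel Olea, and Roth (2026) use upper bounds on disagreement to tighten bounds on counterfactual policies. We use the whole pattern of disagreement as a source of point identification.

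Second, the paper relates to the identification of population effects. A valid instrument generally yields only bounds (Manski, 1990; Balke and Pearl, 1997; Kitagawa, 2021). Point identification has relied on extreme instrument values (Heckman, 1990), on extrapolation or parametric choice models (Arnold et al., 2022; Chan, Gentzkow, and Yu, 2022), or on homogeneity restrictions (Wang and Tchetgen Tchetgen, 2018). The closest general results are those of Navjeevan, Pinto, and Santos (2023) and Goff (2024), who characterize identification by whether the target lies in the span of the potential treatments, or in a closure of it. We use this idea. Goff restricts the support of the response types of a finite instrument. Navjeevan et al. allow general convex restrictions, with a closure whose topology depends on the restriction. For pairwise shares, we obtain an explicit criterion, the order of the width when it fails, and the optimal order of confidence intervals.

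Third, weights that balance a latent variable appear in proximal causal inference (Cui et al., 2024) and in designs with a known noise distribution (Eckles et al., 2025). Knaeble, Osting, and Tshiaba (2024) use the concordance of twins to restrict latent treatment propensities. Our upper bound is a Cauchy–Schwarz argument of the kind used by Chernozhukov et al. (2022). For inference, we follow the bias-aware approach of Donoho (1994) and Armstrong and Kolesár (2018), the two-point method of Low (1997), and the pointwise benchmark of Cai, Low, and Xia (2013).

## 2. SETUP

**2.1. Model.** The instrument $Z$ has distribution $\nu$ on a standard Borel space $\mathcal Z$, and we call its values judges. Each unit has potential outcomes $Y_0,Y_1\in[0,1]$ and potential treatments $D_z\in\{0,1\}$. We observe the distribution of $(Y,D,Z)$, where $D=D_Z$ and $Y=Y_D$. The parameter of interest is $\Delta=E[Y_1-Y_0]$.

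**Assumption 1.** There is a latent variable $V$ such that, given $V$, the pair $(Y_0,Y_1)$ and the variables $D_z$, $z\in\mathcal Z$, are mutually independent. The probability $m_z=P(D_z=1\mid V)$ is jointly measurable in $(z,V)$. The instrument is independent of all these variables.

With finitely many judges, this is just the usual independence assumption, since $V$ may contain all potential outcomes and treatments. The formulation also accommodates idiosyncratic noise among a continuum of judges. In that case, $D=D_Z$ means that $D$ is Bernoulli with parameter $m_Z$ given $(V,Y_0,Y_1,Z)$. We assume neither monotonicity nor relevance.

Let $p(z)=P(D_z=1)$, $p_1=p$, and $p_0=1-p$. For functions of $z$, the symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\nu)$. Define
$$\pi(z,z')=P(D_z=1,\ D_{z'}=0).$$
If $p(z)\le p(z')$, this is the share of defiers when judge $z$ is replaced by $z'$. The share of compliers is then $\pi(z',z)=\pi(z,z')+p(z')-p(z)$. Knowing the defier shares is therefore the same as knowing $\pi$.

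**2.2. Illustration.** Suppose that $K$ judges form two groups $A$ and $B$ of equal size, and that every judge treats half of the cases. The first stage is zero, so no Wald estimand exists. Let the share of defiers between two judges be $0$ within $A$, $3/16$ within $B$, and $1/8$ across groups. For every pair, always and never takers make up at least $5/8$ of the population. Bounds on $\Delta$ from any single pair are at least this wide.

Now let $\bar D_A$ and $\bar D_B$ be the fractions of the two groups that would treat a given case, and put $W=4\bar D_B-2\bar D_A$. The shares imply
$$E[W]=1,\qquad \operatorname{Var}(W)=16\Big(\frac1{16}+\frac3{8K}\Big)+4\cdot\frac14-16\cdot\frac18=\frac6K .$$
The quantity $E[W(Y_1-\frac12)]$ is observed, because it is linear in the decisions. It differs from $E[Y_1]-\frac12$ by at most $\frac12\sqrt{6/K}$. The same argument applies to $Y_0$. Hence the identified set for $\Delta$ has width at most $2\sqrt{6/K}$.

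## 3. SENSITIVITY PARAMETERS

Fix a data generating process $P$ with defier shares $\pi$. To allow for errors in the shares, we introduce a tolerance $\varepsilon\ge0$. Let $\mathcal M_\varepsilon$ be the set of all processes that satisfy Assumption 1, generate the same distribution of $(Y,D,Z)$ as $P$, and have shares $\pi'$ with
$$\|\pi'-\pi\|_{L^2(\nu\otimes\nu)}\le\varepsilon .$$
Let $\Theta_\varepsilon$ be the set of values of $\Delta$ over $\mathcal M_\varepsilon$. It is an interval because $\mathcal M_\varepsilon$ is closed under mixtures, and we write $|\Theta_\varepsilon|$ for its length. Known shares correspond to $\varepsilon=0$.

The shares determine the covariance kernel
$$\Sigma(z,z')=\operatorname{Cov}(D_z,D_{z'})=p(z)(1-p(z'))-\pi(z,z'),$$
which we also view as an operator on $L^2(\nu)$.

Put $\bar D_z=D_z$ if $z$ is an atom of $\nu$, and $\bar D_z=m_z$ otherwise. Then $\operatorname{Cov}(\bar D_z,\bar D_{z'})=\Sigma(z,z')$, except possibly when $z=z'$ is not an atom, which is a $\nu\otimes\nu$-null set. For weights $w\in L^2(\nu)$ of either sign, define the weighted votes
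$$T_1w=\int w(z)\bar D_z\,\nu(dz),\qquad T_0w=\int w(z)(1-\bar D_z)\,\nu(dz).$$
Although the votes are unobserved, their distance from one is known:
$$b_d(w)^2:=E(1-T_dw)^2=(1-\langle w,p_d\rangle)^2+\langle w,\Sigma w\rangle .\tag{1}$$

We define the *imbalance index* $\sigma_d(\varepsilon)\ge0$ by
$$\sigma_d(\varepsilon)^2=\inf_w\big\{b_d(w)^2+\varepsilon\|w\|^2\big\}=\frac1{1+I_d(\varepsilon)},\qquad I_d(\varepsilon)=\sup_w\frac{\langle w,p_d\rangle^2}{\langle w,(\Sigma+\varepsilon)w\rangle},\tag{2}$$
with the convention $0/0=0$. The second equality follows by optimizing over the scale of $w$. For $\varepsilon>0$, we have $I_d(\varepsilon)=\langle p_d,(\Sigma+\varepsilon)^{-1}p_d\rangle$. With finitely many judges and a nonsingular covariance matrix $\Sigma$, we have $I_d(0)=p_d^\top\Sigma^{-1}p_d$. The index does not involve the outcome.

## 4. IDENTIFICATION OF POPULATION TREATMENT EFFECTS

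**4.1. Preliminary Bounds.** For a measurable function $g:[0,1]\to[0,1]$, consider the observed quantity
$$\mu_d(w;g)=\tfrac12+E\big[w(Z)\mathbf 1\{D=d\}(g(Y)-\tfrac12)\big].$$
Under Assumption 1,
$$E[g(Y_d)]-\mu_d(w;g)=E\big[(1-T_dw)(g(Y_d)-\tfrac12)\big].$$
Replacing $\pi$ by the shares of any process in $\mathcal M_\varepsilon$ raises (1) by at most $\varepsilon\|w\|^2$. By the Cauchy–Schwarz inequality, every process in $\mathcal M_\varepsilon$ thus satisfies
$$\big|E[g(Y_d)]-\mu_d(w;g)\big|\le\tfrac12\big(b_d(w)^2+\varepsilon\|w\|^2\big)^{1/2}.\tag{3}$$

**4.2. Identification Result.** For the converse, we require some noise in the process $P$. We do not impose this condition on the other members of $\mathcal M_\varepsilon$.

**Assumption 2.** The variable $V$ can be chosen such that, for some $\rho,\eta,\lambda>0$:

(i) There is an event $C$, determined by $V$ and of probability $\rho$, on which $\eta\le m_z\le1-\eta$ for all $z$.

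(ii) For each $d$, there is a distribution $H_d$ with $P(Y_d\in\cdot\mid V)\ge\lambda H_d(\cdot)$ almost surely. We denote its variance by $v_d$.

Part (i) says that some cases are close calls for every judge. For a binary outcome, part (ii) holds with $v_d=1/4$ if $P(Y_d=1\mid V)\in[\lambda/2,1-\lambda/2]$.

**Theorem 1.** *Suppose that Assumption 1 holds, and let $\varepsilon\ge0$.*

*(i) The identified set for the distribution of $Y_d$ has diameter at most $\sigma_d(\varepsilon)$ in total variation, and $|\Theta_\varepsilon|\le\sigma_0(\varepsilon)+\sigma_1(\varepsilon)$.*

*(ii) If Assumption 2 also holds, then*
$$\frac{\lambda\rho\eta}{10}\big(v_0\sigma_0(\varepsilon)+v_1\sigma_1(\varepsilon)\big)\ \le\ |\Theta_\varepsilon|\ \le\ \sigma_0(\varepsilon)+\sigma_1(\varepsilon).$$

*In particular, under Assumption 2 with $v_0,v_1>0$, the data and the defier shares point identify $\Delta$ if and only if $\sigma_0(0)=\sigma_1(0)=0$. They then identify both potential outcome distributions, and hence all quantile treatment effects.*

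The theorem covers discrete, continuous, and multidimensional instruments, and its constants do not depend on $\nu$.

**Remark 1.** Monotonicity maximizes the index. Let $\bar p_d$ be the essential supremum of $p_d$. If $w$ is a probability density, then $0\le T_dw\le1$, so $b_d(w)^2\le1-\langle w,p_d\rangle$. Hence $\sigma_d(0)^2\le1-\bar p_d$. Equality holds under monotonicity, since a share $1-\bar p_d$ of units never receives treatment status $d$.

In that case, Manski's bounds on $E[Y_d]$ are sharp and have width $\sigma_d(0)^2$. A lower bound that is linear in the index therefore needs a condition such as Assumption 2(i). In practice, (3) should be intersected with Manski's bounds.

**Remark 2.** Under Assumption 2 with $v_1>0$, the complier effect $E[Y_1-Y_0\mid D_z=0,D_{z'}=1]$ is not point identified in $\mathcal M_0$ for any $z\ne z'$, even when $\Delta$ is. We prove this in Appendix A.2.

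**4.3. Models in which the Index Vanishes.** The condition of Theorem 1 holds in familiar models of choice.

**Proposition 1.** *Suppose that Assumption 1 holds and that $\nu$ has no atoms. In (i)–(iii), the stated form is required only on a set of judges of positive measure.*

*(i) Let $m_z=G((\ell_z-\theta(V))/s(V))$, where $G$ is the normal or logistic distribution function, $\theta$ is arbitrary, and $s$ is positive and bounded away from zero. If the support of the leniency $\ell_z$ among these judges has an accumulation point, then $\sigma_0(0)=\sigma_1(0)=0$.*

*(ii) If, in addition, $G$ is logistic, $s=1$, $\theta$ is bounded, and leniency has a density bounded away from zero on some interval, then $\sigma_d(\varepsilon)=O(\varepsilon^\gamma)$ for some $\gamma>0$.*

*(iii) Let $m_z=(1-a_z)m^*(V)+a_zc_0$, where $c_0\in(0,1)$ and $a_z\in[0,1]$ is not almost everywhere constant among these judges. Then $\sigma_d(\varepsilon)=O(\varepsilon^{1/2})$.*

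*(iv) For any process, if $K$ judges are drawn independently from $\nu$, then the index $\sigma_{d,K}$ of the design with these judges satisfies $E[\sigma_{d,K}(0)^2]\le\sigma_d(1/K)^2$.*

In (iii), judges differ in how often they decide at random, which is the mechanism behind the example of Section 2.2. With finitely many judges, the index is typically positive. By (iv), it tends to zero in mean square as $K$ grows in all of these models.

The researcher does not assume any of these models. They only describe populations whose shares make (2) vanish, and the identified set ranges over all processes in $\mathcal M_0$.

The shares are essential for this conclusion. If all judges follow model (i), replacing their independent errors by one common error gives a monotone process with the same distribution of $(Y,D,Z)$. If treatment rates lie between $0.45$ and $0.55$, the identified set without the shares thus has width at least $0.9$. With the shares, it is a point.

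**4.4. Sharp Bounds for Discrete Outcomes.** Theorem 1 determines the width up to a constant. We now give an exact result. Let $X=(Y_0,Y_1)$ take values in a finite set $\mathcal X$. The *selection table* of a process consists of
$$f_x=P(X=x),\qquad s_x(z)=P(D_z=1\mid X=x),\qquad x\in\mathcal X .$$
It determines both the observed distribution and the joint distribution of the potential outcomes. Since $\operatorname{Var}(E[T_1w\mid X])\le\operatorname{Var}(T_1w)$, the table $(f',s')$ of any process with treatment rates $p$ and shares $\pi$ satisfies
$$\sum_xf'_xs'_x=p,\qquad \sum_xf'_x\langle w,s'_x-p\rangle^2\le\langle w,\Sigma w\rangle\quad\text{for all }w.\tag{4}$$
Near the true table, there is no other restriction.

**Theorem 2.** *Suppose that Assumptions 1 and 2(i) hold, that $\nu$ has no atoms, and that $P(X=x\mid V)\ge\lambda>0$ for all $x\in\mathcal X$. There is an $r>0$, depending only on $(\lambda,\rho,\eta)$, with the following property. Let $f'$ be a probability vector and $s'_x:\mathcal Z\to[0,1]$ measurable, with $|f'_x-f_x|\le r$ and $\sup_z|s'_x(z)-s_x(z)|\le r$ for all $x$. Then, up to null sets, $(f',s')$ is the table of a process with treatment rates $p$ and shares $\pi$ if and only if (4) holds.*

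In bail and lending decisions, the outcome of interest can occur only under treatment. In this case, Theorem 2 gives the entire identified set once the index is small.

**Corollary 1.** *Suppose that the conditions of Theorem 2 hold with $\mathcal X=\{(0,0),(0,1)\}$, and let $q(z)=E[YD\mid Z=z]$. There is a $\sigma^*>0$, depending only on $(\lambda,\rho,\eta)$, such that $\sigma_1(0)\le\sigma^*$ implies*
$$\Theta_0=\big\{u\in[0,1]:\ \langle w,q-up\rangle^2\le u(1-u)\langle w,\Sigma w\rangle\ \text{ for all }w\big\}.\tag{5}$$

If $Y_1$ is a fair coin independent of $V$, then $q=p/2$ and (5) is the interval $\frac12\pm\frac12\sigma_1(0)$. The bound on the diameter in Theorem 1(i) is therefore attained.

## 5. SENSITIVITY ANALYSIS

As in Noack (2021), one may also restrict outcome heterogeneity. Let $\delta$ bound the standard deviation of the best linear prediction of each potential outcome from the votes. Equivalently,
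$$|\operatorname{Cov}(Y_d,T_dw)|\le\delta\operatorname{Var}(T_dw)^{1/2}\quad\text{for all }w\text{ and }d.$$
The value $\delta=1/2$ imposes no restriction.

Let $q_d(z)=E[Y\mathbf 1\{D=d\}\mid Z=z]$, so that this covariance equals $\langle w,q_d-E[Y_d]p_d\rangle$. Suppose that $0<P(D=1)<1$. For $\varepsilon>0$, let $\mu_d^*$ be the minimizer and $Q_d$ the minimum of the generalized least squares criterion
$$u\mapsto\langle q_d-up_d,(\Sigma+\varepsilon)^{-1}(q_d-up_d)\rangle .$$
Throughout $\mathcal M_\varepsilon$, we have $\operatorname{Var}(T_dw)\le\langle w,(\Sigma+\varepsilon)w\rangle$. Maximizing over $w$ shows that the criterion is at most $\delta^2$ at $u=E[Y_d]$, that is,
$$Q_d+I_d(\varepsilon)\,(E[Y_d]-\mu_d^*)^2\le\delta^2 .$$

The data therefore refute every pair $(\varepsilon,\delta)$ with $\delta^2<\max\{Q_0,Q_1\}$. A pair that is compatible with the data lies in the robust region for the conclusion $\Delta\ge\Delta_0$ if
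$$\mu_1^*-\mu_0^*-\sum_{d}\Big(\frac{\delta^2-Q_d}{I_d(\varepsilon)}\Big)^{1/2}\ \ge\ \Delta_0 .$$
These conditions may be conservative, but they apply to any instrument and require no enumeration of response types.

## 6. ESTIMATION AND INFERENCE

**6.1. Confidence Intervals.** Suppose that $\nu$ is known and that we observe $n$ independent copies of $(Y,D,Z)$. In an independent audit, each of $N$ further cases is shown to two judges $Z_i,Z_i'$ drawn independently from $\nu$, and their decisions $D_i,D_i'$ are recorded. The audit requires no outcomes.

From the main sample and the audit, respectively, we compute
$$\hat\mu_d(w)=\frac12+\frac1n\sum_{i=1}^nw(Z_i)\mathbf 1\{D_i=d\}\Big(Y_i-\frac12\Big),$$
$$\hat B_d(w)=\frac1N\sum_{i=1}^N\big(1-w(Z_i)\mathbf 1\{D_i=d\}\big)\big(1-w(Z_i')\mathbf 1\{D_i'=d\}\big).$$
The second statistic is unbiased for $b_d(w)^2$.

Fix a level $\alpha\in(0,1)$ and a $J$-dimensional space of weights $\mathcal W\subset L^2(\nu)$. Define
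$$h_d(w)=\frac12\Big[\hat B_d(w)+\frac{2(1+J)}{\sqrt{\alpha N}}(1+\|w\|^2)\Big]_+^{1/2}+\sqrt{\frac J{\alpha n}}\,\|w\|,$$
and let $\hat w_d$ minimize $h_d$ over $\mathcal W$. The confidence interval is
$$CI=\hat\mu_1(\hat w_1)-\hat\mu_0(\hat w_0)\pm\big(h_0(\hat w_0)+h_1(\hat w_1)\big).$$

**6.2. Optimal Length.** An audit of size $N$ acts like a tolerance of $N^{-1/2}$.

**Theorem 3.** *(i) Under Assumption 1, $P(\Delta\in CI)\ge1-\alpha$. If $1\le J\le\sqrt N\le n$, then, for a constant $C_\alpha$ that depends only on $\alpha$,*
$$E|CI|\le C_\alpha\sum_d\inf_{w\in\mathcal W}\big(b_d(w)^2+JN^{-1/2}\|w\|^2\big)^{1/2}.$$

*(ii) Let $\alpha\le1/4$, and let $\widetilde{CI}$ be any interval with coverage at least $1-\alpha$ under every process satisfying Assumption 1. For every $n$ and every $P$ satisfying Assumption 2,*
$$E_P|\widetilde{CI}|\ge\frac{\lambda\rho\eta}{30}\max_d\,v_d\,\sigma_d(N^{-1/2}).$$

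Let $n\ge\sqrt N\ge2$, and let $\mathcal W$ be spanned by the two minimizers in (2) at $\varepsilon=N^{-1/2}$. The two bounds then match. At each process satisfying Assumption 2 with $v_0,v_1>0$, the shortest expected length of a valid interval is of order
$$\sigma_0(N^{-1/2})+\sigma_1(N^{-1/2}).$$
Since $I_d(\varepsilon)\le1/\varepsilon$, this length never shrinks faster than $N^{-1/4}$. That rate is attained in Proposition 1(iii).

This choice of $\mathcal W$ depends on $P$, although coverage holds for every choice. Without knowledge of $P$, one can use nested spaces with dense union, $J\to\infty$, and $J/\sqrt N\to0$. By part (i), the expected length then tends to zero whenever $\sigma_0(0)=\sigma_1(0)=0$.

## 7. CONCLUSION

When an instrument has many values, the pairwise shares of defiers can be enough to identify population treatment effects. Under a noise condition, one index of these shares decides whether the average treatment effect is point identified. It also gives the order of the width of the identified set and of the shortest valid confidence interval.

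The approach has practical limits. Second opinions must be drawn from the same decision process as actual rulings, and Theorem 3 shows that precise conclusions require large audits. Exact bounds for a finite number of judges, or for general outcomes, remain open.

## APPENDIX A. PROOFS OF MAIN RESULTS

**A.1. Proof of Theorem 1.** By (3), the values of $E[g(Y_d)]$ under any two processes in $\mathcal M_\varepsilon$ differ by at most $(b_d(w)^2+\varepsilon\|w\|^2)^{1/2}$. Taking the infimum over $w$, with $g$ an indicator or the identity, proves (i).

For (ii), we prove the following claim.

*For each $d$ and each direction, there is a process that has the same observed distribution as $P$, has shares with*
$$\|\pi'-\pi\|_{L^2(\nu\otimes\nu)}\le\rho\eta^2\varepsilon/4,\tag{6}$$
*and moves $\Delta$ in that direction by at least $\lambda\rho\eta v_d\sigma_d(\varepsilon)/10$.*

The claim implies (ii), since twice the maximum of two numbers is at least their sum. By relabeling the treatments, it suffices to consider $d=1$. Write $\sigma=\sigma_1(\varepsilon)$, and assume that $\sigma>0$.

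*Step 1: A dual variable.* Let $\bar V$ consist of $V$ and the decisions at the atoms of $\nu$. We construct a function $\varphi$ of $\bar V$ such that, with $e(z)=E[\varphi\bar D_z]$,
$$E\varphi=\sigma,\qquad E\varphi^2\le1,\qquad\|e\|^2\le\varepsilon,\qquad|e|\le1.\tag{7}$$

If $\varepsilon>0$, let $w^*$ be the minimizer in (2) and put $R=1-T_1w^*$. The first-order condition is $E[R\bar D_z]=\varepsilon w^*(z)$ for almost every $z$. It gives
$$ER=ER^2+E[R\,T_1w^*]=ER^2+\varepsilon\|w^*\|^2=\sigma^2 .$$
In particular, $ER^2\le\sigma^2$ and $\|\varepsilon w^*\|^2\le\varepsilon\sigma^2$.

If $\varepsilon=0$, let $R$ be the residual from projecting $1$ on the closure of the range of $T_1$. Then $ER=ER^2=\sigma^2$ and $E[R\bar D_z]=0$ almost everywhere. In both cases, $\varphi=R/\sigma$ satisfies (7).

*Step 2: Bounded noise.* The variable $\varphi$ may be unbounded, which we handle by a change of measure. Let $\kappa=1+E\varphi^2\in[1,2]$. Draw a new copy of $\bar V$, independently of $V$, from the law with density $(1+\varphi^2)/\kappa$ relative to the original one. Denote its values of $\varphi$ and $\bar D_z$ by $\varphi^\circ$ and $\bar D_z^\circ$. With independent fair signs $S_1,S_2$, define
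$$U_z=\frac\eta2\Big(\frac{S_1(\bar D_z^\circ-p(z))}{\sqrt{1+(\varphi^\circ)^2}}+S_2e(z)\Big),\qquad\zeta=\frac12\Big(\frac{S_2}\kappa-\frac{S_1\varphi^\circ}{\sqrt{1+(\varphi^\circ)^2}}\Big).$$
Both have mean zero, $|U_z|\le\eta$, and $|\zeta|\le1$. Using $E[\varphi(\bar D_z-p(z))]=e(z)-\sigma p(z)$, we obtain, for $z\ne z'$,
$$E[U_zU_{z'}]=\frac{\eta^2}4\Big(\frac{\Sigma(z,z')}\kappa+e(z)e(z')\Big),\qquad E[\zeta U_z]=\frac{\eta\sigma}{4\kappa}\,p(z).\tag{8}$$

*Step 3: New decisions.* Define $t$ by $t=(1-t)\rho\eta^2/(4\kappa)$. Let $L$ be an independent Bernoulli variable with mean $1-t$, and set
$$m_z'=(1-L)\,p(z)+L\,(m_z+\mathbf 1_CU_z).$$
By Assumption 2(i), $m_z'\in[0,1]$, and clearly $Em_z'=p(z)$. Let $V'$ collect all variables introduced so far. Given $V'$, draw the decisions independently with probabilities $m_z'$. For $z\ne z'$, their covariance is
$$(1-t)\Sigma(z,z')+(1-t)\rho E[U_zU_{z'}]=\Sigma(z,z')+(1-t)\frac{\rho\eta^2}4e(z)e(z').$$
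Both $\pi$ and $\pi'$ vanish on the diagonal, so (6) follows from (7).

Put $a=(1-t)\rho\eta\sigma/(4\kappa)$ and $\xi=(a-L\mathbf 1_C\zeta)/(1+a)$. Then $|\xi|\le1$, and (8) gives
$$E[\xi m_z']=0\quad\text{for all }z,\qquad E\xi=\frac a{1+a}\ge\frac{\rho\eta\sigma}{10}.\tag{9}$$
The inequality uses $\eta\le1/2$ and $\sigma\le1$, which imply $1-t\ge16/17$ and $a\le1/8$.

*Step 4: New outcomes.* The observed distribution and $\Delta$ depend on the outcomes only through their marginal distributions given $V$. By Assumption 2(ii), we may therefore split the population into two parts, each with the original distribution of $V$. The first part has share $\lambda$, and in it $Y_d$ has law $H_d$ independently of $V$. We leave the second part unchanged.

Replace the first part by the process of Step 3. Given $V'$, let $Y_0$ have law $H_0$ and let $Y_1$ have law
$$\big(1\pm\xi\,(y-\bar y)\big)H_1(dy),\tag{10}$$
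where $\bar y$ is the mean of $H_1$. This is a probability distribution, because $|\xi(y-\bar y)|\le1$.

By (9), the observed treated and untreated subdistributions of this part remain $p(z)H_1$ and $(1-p(z))H_0$. Shares are linear under mixtures, so (6) holds for the whole population. Finally, $\Delta$ changes by $\pm\lambda v_1E\xi$. This proves the claim. ∎

**A.2. Proof of Remark 2.** Split the population as in Step 4, but keep the original decisions. In the first part, add $D_z$ and $D_{z'}$ to the latent variable and apply (10) with
$$\xi=\mathbf 1_C(D_z-m_z)(D_{z'}-m_{z'}).$$
Conditional independence gives $E[\xi D_{z''}]=0$ for every $z''$, so the observed distribution is unchanged. However,
$$E[\xi(1-D_z)D_{z'}]=-E\big[\mathbf 1_C\,m_z(1-m_z)m_{z'}(1-m_{z'})\big]\ne0 .$$
The complier mean of $Y_1$ thus changes, while that of $Y_0$ does not. ∎

**A.3. Proof of Theorem 2.** Necessity was shown in the text. For sufficiency, we first construct variables $M_z$ that have the required moments but may leave $[0,1]$. We then move them into $[0,1]$ without changing these moments. Let $r\le\lambda/2$, and note that $|\mathcal X|\le1/\lambda$. We write $\|\cdot\|_2$ for the $L^2$ norm of random variables.

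*Step 1: An isometry.* Draw $X'$ with
$$P(X'=x\mid V)=P(X=x\mid V)+f_x'-f_x\ge\lambda/2 .$$
Then $X'$ has law $f'$. Let $\mathcal F$ be the space of mean-zero functions of $X'$. Let $\mathcal G$ be the closure of the space of variables $g_w=\int w(z)(m_z-p(z))\,\nu(dz)$.

Since $\nu$ has no atoms, $Eg_w^2=\langle w,\Sigma w\rangle$. By (4), the formula $Ag_w=\langle w,s'_{X'}-p\rangle$ therefore defines a linear contraction $A:\mathcal G\to\mathcal F$. Choose centered Gaussian variables $\Gamma(h)$, linear in $h\in\mathcal F$ and independent of $(V,X')$, with variance $\|h\|_2^2-\|A^*h\|_2^2$. Then $\iota h=A^*h+\Gamma(h)$ is a linear isometry.

Moreover, $E[g_w\,\iota h]=E[(Ag_w)h]$ for all $w$. As $\mathcal F$ is finite-dimensional, we may discard a null set of judges and obtain
$$E[m_z\,\iota h]=E[s'_{X'}(z)\,h]\quad\text{for all }z\text{ and all }h\in\mathcal F.\tag{11}$$

*Step 2: An orthogonal transformation.* The variable $\iota h$ is a function of $(V,\Gamma)$. Hence
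$$\|h-\iota h\|_2^2\ge E\operatorname{Var}(h\mid V)\ge\tfrac\lambda2\|h\|_2^2 .$$
By (11),
$$E[m_z(h-\iota h)]=\sum_xh(x)\big\{f_x(s_x(z)-s'_x(z))+(f'_x-f_x)(p(z)-s'_x(z))\big\}.$$
Each term in braces is at most $2r$ in absolute value, and $|h(x)|\le(2/\lambda)^{1/2}\|h\|_2$. It follows that
$$|E[m_z(h-\iota h)]|\le4r\lambda^{-2}\|h-\iota h\|_2 .$$
Let $\mathcal N=\{h-\iota h:h\in\mathcal F\}$, with orthogonal projection $\Pi$. We have shown that $\|\Pi m_z\|_2\le4r\lambda^{-2}$.

The variables $h$ and $\iota h$ have the same norm and the same projection on $\mathcal N^\perp$. Thus $\|\Pi h\|_2=\|\Pi\iota h\|_2$, and the map $\Pi\iota h\mapsto\Pi h$ extends to an orthogonal map of the finite-dimensional space $\mathcal N$. Extend it by the identity on $\mathcal N^\perp$, and call the result $\Omega$. Then $\Omega\iota h=h$ and $\Omega1=1$.

Put $M_z=\Omega m_z$. Orthogonality, (11), and the first part of (4) give
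$$E[M_zM_{z'}]=E[m_zm_{z'}],\qquad E[M_z\mid X']=s'_{X'}(z).\tag{12}$$
The difference $M_z-m_z$ lies in $\mathcal N$ and has norm at most $8r\lambda^{-2}$. Expanding it in an orthonormal basis $(n_j)$ of $\mathcal N$ gives a jointly measurable version with
$$|M_z-m_z|\le B:=8r\lambda^{-2}\Big(\sum_jn_j^2\Big)^{1/2}\quad\text{for all }z,\qquad EB^2\le64r^2\lambda^{-5}.\tag{13}$$

*Step 3: Shrinkage.* Let $\eta_0=\lambda\rho\eta/2$, $\tau=\rho\eta^2/24$, and $\beta=\tau\eta_0/2$. Since $p(z)$ and $1-p(z)$ are at least $\rho\eta$, we have $E[m_z\mid X']\in[\eta_0,1-\eta_0]$. Let $t=\tau$ if $B\le\beta$, and $t=1$ otherwise. Define
$$c_z=\frac{E[tM_z\mid X']}{E[t\mid X']},\qquad u_z=M_z-c_z,\qquad\Lambda=E[t(2-t)(1+B)^2].$$

We have $|tM_z-\tau m_z|\le B+\mathbf 1\{B>\beta\}$ and $|t-\tau|\le\mathbf 1\{B>\beta\}$, and each value of $X'$ has probability at least $\lambda/2$. In addition,
$$\Lambda\le2\tau(1+\beta)^2+(1+1/\beta)^2EB^2 .$$
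By (13) and Markov's inequality, we can thus choose $r$, depending only on $(\lambda,\rho,\eta)$, such that
$$c_z\in[\eta_0/2,\,1-\eta_0/2]\ \text{ for all }z,\qquad P(B>\beta)\le\rho/2,\qquad\Lambda\le3\tau .$$

Set $M_z'=(1-t)M_z+tc_z$. If $B>\beta$, then $M_z'=c_z$. If $B\le\beta$, then both $M_z'$ and $1-M_z'$ are at least $-\beta+\tau\eta_0/2=0$. Hence $M_z'\in[0,1]$. On the event $C'=C\cap\{B\le\beta\}$, which has probability at least $\rho/2$, both are at least $(1-\tau)(\eta-\beta)\ge\eta/2$.

Since $M_z'=c_z+(1-t)u_z$ and $E[tu_z\mid X']=0$, we obtain
$$E[M_z'\mid X']=s'_{X'}(z),\qquad E[M_zM_{z'}]-E[M_z'M_{z'}']=E[t(2-t)u_zu_{z'}].\tag{14}$$

*Step 4: Restoring the covariance.* Draw an independent copy $(u^\circ,B^\circ)$ of $(u,B)$ under the law with density $t(2-t)(1+B)^2/\Lambda$. With an independent fair sign $S$, put
$$U_z=S\Big(\frac\Lambda{P(C')}\Big)^{1/2}\frac{u_z^\circ}{1+B^\circ},\qquad m_z'=M_z'+\mathbf 1_{C'}U_z .$$
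Because $|u_z|\le1+B$, we have $|U_z|\le(6\tau/\rho)^{1/2}=\eta/2$. Thus $m_z'\in[0,1]$.

The noise has mean zero, and $P(C')E[U_zU_{z'}]=E[t(2-t)u_zu_{z'}]$. By (12) and (14),
$$E[m_z'\mid X']=s'_{X'}(z),\qquad E[m_z'm_{z'}']=E[m_zm_{z'}].$$
Take $X'$ as the potential outcomes, collect all variables in $V'$, and draw the decisions independently with probabilities $m_z'$. This process has table $(f',s')$, treatment rates $p$, and shares $\pi$. ∎

**A.4. Proof of Corollary 1.** We consider the model in which $Y_0=0$ is known, so that $\Delta=E[Y_1]$. For a compatible process with $E[Y_1]=u$, we have $\operatorname{Cov}(Y_1,T_1w)=\langle w,q-up\rangle$ and $\operatorname{Var}(Y_1)\le u(1-u)$. Hence $u$ belongs to the right side of (5).

Conversely, let $u$ belong to this set. For every $w$,
$$u-\tfrac12-\langle w,q-\tfrac12p\rangle=(u-\tfrac12)(1-\langle w,p\rangle)-\langle w,q-up\rangle .$$
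Since $(u-\frac12)^2+u(1-u)=\frac14$, the Cauchy–Schwarz inequality bounds the right side by $b_1(w)/2$ in absolute value. The same holds for the true value $\Delta$, so $|u-\Delta|\le\sigma_1(0)$.

Index the two types by $Y_1$, and consider the table
$$f_1'=u,\qquad f_0'=1-u,\qquad s_1'=\frac qu,\qquad s_0'=\frac{p-q}{1-u}.$$
It reproduces the observed distribution. The left side of the inequality in (4) equals $\langle w,q-up\rangle^2/(u(1-u))$, so (4) holds.

If $\sigma_1(0)\le\lambda/2$, then $|s_x'-s_x|\le2\sigma_1(0)/\lambda$. Also, $s_x\le1-\lambda\rho\eta$. Theorem 2 therefore applies with $\sigma^*=\frac\lambda2\min\{r,\lambda\rho\eta\}$. ∎

**A.5. Proof of Proposition 1.** Since $\nu$ has no atoms, $\bar D_z=m_z$.

*(i)* Let $R$ be the residual from projecting $1$ on the closure of the range of $T_1$, so that $ER=\sigma_1(0)^2$. Define $F(\ell)=E[R\,G((\ell-\theta)/s)]$. The function $G$ is bounded and analytic on the strip $|\operatorname{Im}x|<1$. As $s$ is bounded away from zero, $F$ is analytic on a strip around the real line.

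By orthogonality and continuity, $F$ vanishes on the support of leniency, so it vanishes identically. Letting $\ell\to\infty$ gives $ER=0$ by dominated convergence. For $d=0$, replace $(\ell,\theta)$ by $(-\ell,-\theta)$.

*(ii)* By the same symmetry, it suffices to consider $d=1$. With $x=e^{\ell_z}$ and $u=e^\theta$, we have $m_z=x/(x+u)$. For distinct $x_1,\dots,x_k$, partial fractions give
$$\prod_{j=1}^k\frac u{x_j+u}=1-\sum_{j=1}^kc_j\frac{x_j}{x_j+u},\qquad c_j=\prod_{l\ne j}\frac{x_j}{x_j-x_l}.\tag{15}$$

Choose an interval $[x_-,x_+]\subset(0,\infty)$ on which the density of $x$ is bounded away from zero. Divide it into $2k$ pieces of equal length $h$. Let $\mathcal Z_j$ be the set of judges of the stated form whose $x$ lies in piece $2j$. For $z_j\in\mathcal Z_j$, we have $|x_j-x_l|\ge|j-l|h$, so
$$|c_j|\le\frac{(x_+/h)^{k-1}}{(j-1)!\,(k-j)!}\le\frac{(2x_+/h)^{k-1}}{(k-1)!}\le C_1^k$$
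for a constant $C_1$. Since $u$ is bounded, the left side of (15) lies in $[0,r_1^k]$ for some $r_1<1$.

Draw the $z_j$ independently from $\nu(\cdot\mid\mathcal Z_j)$. Put $w(z)=E[c_j\mid z_j=z]/\nu(\mathcal Z_j)$ on $\mathcal Z_j$, and $w=0$ elsewhere. Averaging (15) gives $b_1(w)\le r_1^k$. Since $\nu(\mathcal Z_j)$ is at least a constant times $1/k$, we also have $\|w\|\le C_2^k$ for some $C_2>1$. Thus $\sigma_1(\varepsilon)^2\le r_1^{2k}+\varepsilon C_2^{2k}$. Taking $k=\lceil\log(1/\varepsilon)/(4\log C_2)\rceil$ proves the claim.

*(iii)* The functions $a_z$ and $1-a_z$ are linearly independent on the given set of judges. Choose $w$ supported there with $\langle w,1-a\rangle=0$ and $\langle w,a\rangle=1$. Then $T_1w=c_0$ and $T_0w=1-c_0$. After rescaling $w$, we have $b_d(w)=0$, and hence $\sigma_d(\varepsilon)\le\varepsilon^{1/2}\|w\|$.

*(iv)* Let $z_1,\dots,z_K$ be the sampled judges, who are almost surely distinct. Given $V$, the variables $w(z_k)\mathbf 1\{D_{z_k}=d\}$ are independent, with mean $T_dw$ and variance at most $\|w\|^2$. Their average $W$ is a weighted vote of the sampled judges. Therefore
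$$E[\sigma_{d,K}(0)^2]\le E(1-W)^2\le b_d(w)^2+\|w\|^2/K .$$
Taking the infimum over $w$ completes the proof. ∎

**A.6. Proof of Theorem 3.** *(i)* Let $\psi$ be a vector of orthonormal basis functions of $\mathcal W$, and write $w=c^\top\psi$. Fix $d$. Put $x_i=(1,-\psi(Z_i)^\top\mathbf 1\{D_i=d\})^\top$, and define $x_i'$ likewise. Then $\hat B_d(w)$ is the quadratic form of $\hat M=N^{-1}\sum_ix_ix_i'^\top$ at the vector $(1,c^\top)^\top$.

Since $Z_i$ and $Z_i'$ are independent, $E\|\hat M-E\hat M\|_F^2\le(1+J)^2/N$. Similarly, the sample mean of $\psi(Z)\mathbf 1\{D=d\}(Y-\frac12)$ has mean squared error at most $J/(4n)$. Let $a_N=2(1+J)/\sqrt{\alpha N}$. Four applications of Markov's inequality show that, with probability at least $1-\alpha$,
$$|\hat B_d(w)-b_d(w)^2|\le a_N(1+\|w\|^2),\qquad|\hat\mu_d(w)-E\hat\mu_d(w)|\le\sqrt{J/(\alpha n)}\,\|w\|$$
for both $d$ and all $w\in\mathcal W$. Coverage follows from (3) with $\varepsilon=0$.

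For any fixed $w\in\mathcal W$, Jensen's inequality gives
$$Eh_d(\hat w_d)\le Eh_d(w)\le\tfrac12\big(b_d(w)^2+2a_N(1+\|w\|^2)\big)^{1/2}+\sqrt{J/(\alpha n)}\,\|w\| .$$
Put $\varepsilon=JN^{-1/2}\le1$. Then $a_N\le4\varepsilon/\sqrt\alpha$ and $J/n\le\varepsilon$. Since $I_d(\varepsilon)\le1/\varepsilon$, we also have
$$\varepsilon\le2\sigma_d(\varepsilon)^2\le2\big(b_d(w)^2+\varepsilon\|w\|^2\big).$$
These inequalities give the bound on the length.

*(ii)* Let $P'$ be the process from the claim in Appendix A.1, with $\varepsilon=N^{-1/2}$ and the maximizing $d$. The main sample has the same distribution under $P$ and $P'$.

For $z\ne z'$, each of the four values of $(D_z,D_{z'})$ has probability at least $\rho\eta^2$ under $P$. Under $P'$, this probability changes by $|\pi'(z,z')-\pi(z,z')|$. For $z=z'$, nothing changes. By (6), the chi-square divergence of one audit observation is therefore at most
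$$\frac4{\rho\eta^2}\Big(\frac{\rho\eta^2\varepsilon}4\Big)^2\le\frac1{16N}.$$
The total variation distance between the distributions of all the data is thus at most $\frac12(e^{1/16}-1)^{1/2}<0.13$.

Under $P$, the interval consequently contains the average treatment effects of both processes with probability at least $1-2\alpha-0.13>1/3$. These effects differ by at least $\lambda\rho\eta v_d\sigma_d(N^{-1/2})/10$. ∎

## REFERENCES

Armstrong, T. B., and M. Kolesár (2018). Optimal inference in a class of regression models. *Econometrica* 86.

Arnold, D., W. Dobbie, and P. Hull (2022). Measuring racial discrimination in bail decisions. *American Economic Review* 112.

Balke, A., and J. Pearl (1997). Bounds on treatment effects from studies with imperfect compliance. *Journal of the American Statistical Association* 92.

Cai, T. T., M. G. Low, and Y. Xia (2013). Adaptive confidence intervals for regression functions under shape constraints. *Annals of Statistics* 41.

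Chan, D. C., M. Gentzkow, and C. Yu (2022). Selection with variation in diagnostic skill: Evidence from radiologists. *Quarterly Journal of Economics* 137.

Chernozhukov, V., C. Cinelli, W. Newey, A. Sharma, and V. Syrgkanis (2022). Long story short: Omitted variable bias in causal machine learning. NBER working paper.

Cui, Y., H. Pu, X. Shi, W. Miao, and E. Tchetgen Tchetgen (2024). Semiparametric proximal causal inference. *Journal of the American Statistical Association* 119.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22.

Eckles, D., N. Ignatiadis, S. Wager, and H. Wu (2025). Noise-induced randomization in regression discontinuity designs. *Biometrika* 112.

Fischman, J. B. (2014). Measuring inconsistency, indeterminacy, and error in adjudication. *American Law and Economics Review* 16.

Goff, L. (2024). When does IV identification not restrict outcomes? arXiv:2406.02835.

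Heckman, J. J. (1990). Varieties of selection bias. *American Economic Review* 80.

Imbens, G. W., and J. D. Angrist (1994). Identification and estimation of local average treatment effects. *Econometrica* 62.

Kitagawa, T. (2021). The identification region of the potential outcome distributions under instrument independence. *Journal of Econometrics* 225.

Klein, T. J. (2010). Heterogeneous treatment effects: Instrumental variables without monotonicity? *Journal of Econometrics* 155.

Knaeble, B., B. Osting, and P. Tshiaba (2024). Partial identification of the average treatment effect with stochastic counterfactuals and discordant twins. Preprint.

Kolesár, M., J. L. Montiel Olea, and J. Roth (2026). Evaluating counterfactual policies using instruments. arXiv:2512.24096.

Low, M. G. (1997). On nonparametric confidence intervals. *Annals of Statistics* 25.

Manski, C. F. (1990). Nonparametric bounds on treatment effects. *American Economic Review* 80.

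Navjeevan, M., R. Pinto, and A. Santos (2023). Identification and estimation in a class of potential outcomes models. arXiv:2310.05311.

Noack, C. (2021). Sensitivity of LATE estimates to violations of the monotonicity assumption. arXiv:2106.06421.

Norris, S. (2017). Judicial errors: Evidence from refugee appeals. Working paper.

Pitowsky, I. (1991). Correlation polytopes: Their geometry and complexity. *Mathematical Programming* 50.

Richardson, T. S., and J. M. Robins (2010). Analysis of the binary instrumental variable model. In *Heuristics, Probability and Causality: A Tribute to Judea Pearl*.

Sigstad, H. (2026). Monotonicity among judges: Evidence from judicial panels and consequences for judge IV designs. *American Economic Review*.

Tian, Z., L. Liu, Y. Liu, and P. Wu (2026). Partial identification under imperfect compliance via cross-world correlation restriction. arXiv:2611.32615.

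Wang, L., and E. Tchetgen Tchetgen (2018). Bounded, efficient and multiply robust estimation of average treatment effects using instrumental variables. *Journal of the Royal Statistical Society, Series B* 80.
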